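# Position Matters: A Phase Diagram for Benign Overfitting in Fully Trainable Two-Layer CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trainable output layer lets a convolutional neural network (CNN) choose which patch positions to read. We determine this choice, and the resulting test error, in the signal-noise model with any fixed number of patches and any fully supported distribution of the signal position. Gradient descent places its output weights where the signal is *rarest*. Over polynomial training times, we find the threshold for benign overfitting at every position, up to logarithmic factors. With two patches the threshold does not depend on the output initialization scale. With three or more, the dependence is generically non-monotone: large and very small scales are benign, while intermediate scales can leave the network at chance level everywhere except the two rarest positions. In the limit of infinite training, the output weights obey a water-filling law. The threshold on the signal strength then jumps from $(d/n)^{1/2}$ to $(d/n)^{3/4}$ when an explicit inequality between the position frequencies fails. All results hold for leaky ReLU. The polynomial-time thresholds also hold for ReLU under additional conditions.

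## 1 Introduction

Over-parameterized networks can interpolate their training data and still predict well, a phenomenon known as *benign overfitting* (Bartlett et al., 2020). For CNNs it is usually studied in a patch model. One patch of each input carries a signal $y\mu$, and the others are Gaussian noise of variance $\sigma_\xi^2$ in dimension $d$ (Cao et al., 2022). With $n$ samples and a fixed output layer, Kou et al. (2023) located the transition between harmful and benign overfitting at $\|\mu\|^2/\sigma_\xi^2\asymp(d/n)^{1/2}$.

Shang et al. (2024) asked what changes when the output layer is also trained. Their network has one output weight for each filter and each patch position, all initialized at $v_0$. They identified a critical scale $\tilde v$ below which the two layers grow together, and concluded that in this range a smaller $v_0$ requires a stronger signal.

Their data model places the signal at a random position, but their analysis always places it in the first patch. With equal, fixed output weights this distinction is immaterial. With trainable ones it changes the answer, because the weight that reads the signal in one sample memorizes noise in another. The effect of training the output layer therefore depends on where the signal tends to appear. This paper determines that dependence.

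### 1.1 Our Main Results

Suppose the signal occupies position $p\in[P]$ with probability $\pi_p$, where $0<\pi_1\le\dots\le\pi_P$. Put
$$s=\frac{n\|\mu\|^2}{\sigma_\xi^2d},\qquad \epsilon=\sqrt{\frac nd},\qquad \kappa=\frac{v_0}{\tilde v},\qquad b_p=1-\sqrt{\frac{1-\pi_p}{1-\pi_1}} .$$
The threshold for a fixed output layer is $s\asymp\epsilon$.

**Theorem 1.1 (Informal).** *Let $\epsilon\ll s\ll1$ and $\kappa\le1$. Gradient descent interpolates the training data, and the following hold.*

- *At polynomial times, inputs with the signal at position $p$ are classified well if and only if, up to logarithmic factors,*
$$\frac s\epsilon\cdot\min\Big\{1,\frac{\kappa^{b_p}+s}{\kappa^{b_2}+s}\Big\}\gg1 .$$
- *As $t\to\infty$, the threshold no longer depends on $v_0$. If $(P-1)\sqrt{\pi_P}<\sum_q\sqrt{\pi_q}$, overfitting is benign. If the inequality is reversed, it is benign if and only if $\|\mu\|^2/\sigma_\xi^2\gg(d/n)^{3/4}$.*

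Thus the network fails first on the most common inputs. Decreasing the initialization can destroy benign overfitting and then restore it. Training forever can destroy it even when it holds at all polynomial times.

### 1.2 Additional Related Works

**Benign overfitting in neural networks.** We use the signal-noise decomposition of Cao et al. (2022) and Kou et al. (2023), and the coupled sequences by which Shang et al. (2024) model the two layers. Frei et al. (2023) derived benign overfitting from the KKT conditions for margin maximization on nearly orthogonal data, and our analysis of limit points starts in the same way. Xiang and Chakraborty (2026) prove alignment and convergence for a CNN with both layers trained. Their network uses sum-pooling, so it cannot prefer one position to another, and they do not study test error.

**Initialization scale and implicit bias.** Small initialization is known to favor sparse predictors and to activate coordinates one at a time (Woodworth et al., 2020; Pesme and Flammarion, 2023). Moroshko et al. (2020) showed that the bias also depends on how long one trains. Our stages are an instance of this behavior, with positions in the role of coordinates. Balancedness of adjacent layers appears in Du et al. (2018). Convergence of directions to KKT points is due to Lyu and Li (2020). We use the version for nonsmooth gradient descent by Schechtman and Schreuder (2025).

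**Position dependence in CNNs.** Kayhan and van Gemert (2020) showed empirically that CNNs exploit absolute position. Alabau-Bosque et al. (2026) report that global average pooling improves translation invariance.

## 2 Problem Setup

Fix $P\ge2$ and a probability vector $0<\pi_1\le\dots\le\pi_P$.

**Definition 2.1 (Data Model).** Let $\mu\in\mathbb R^d$. A sample $(x,y)$ with $x=(x^{(1)},\dots,x^{(P)})$ is generated as follows.

1. Draw $y$ uniformly from $\{\pm1\}$ and, independently, a position $p_*\sim\pi$.
2. Set $x^{(p_*)}=y\mu$.
3. Draw the other patches independently from $\mathcal N(0,\sigma_\xi^2(I-\mu\mu^\top/\|\mu\|^2))$.

We draw $n$ independent samples, with signal positions $p_1,\dots,p_n$. A small set of training labels, possibly empty, may then be flipped arbitrarily. The observed labels are denoted by $y_i$.

**CNN Model.** There are $2m$ filters. Half have sign $j_k=+1$ and half have sign $j_k=-1$. The network is
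$$f(x)=\sum_{k=1}^{2m}\sum_{p=1}^Pj_k\,v_{kp}\,\sigma(\langle w_k,x^{(p)}\rangle),\qquad \sigma(z)=\max\{z,\alpha z\},$$
where $\alpha\in[0,1)$ is fixed. Taking $P=2$ and $\alpha=0$ gives the network of Shang et al. (2024).

**Initialization.** The filters are independent $\mathcal N(0,\sigma_0^2I)$ vectors, and $v_{kp}=v_0>0$ for all $k,p$.

**Gradient Descent.** Both layers are trained with step size $\eta$ on $\frac1n\sum_i\ell(y_if(x_i))$, where $\ell(z)=\log(1+e^{-z})$ and $\sigma'(0)=1$. For a fresh sample, the test error at position $p$ after $t$ steps is
$$\mathrm{Err}_p(t)=\mathbb P\big(yf(x)\le0\mid p_*=p\big).$$
The overall test error is $\sum_p\pi_p\mathrm{Err}_p(t)$.

**Notations.** In addition to $s,\epsilon,\kappa,b_p$ from Section 1.1, let
$$\omega=\sigma_\xi\sqrt{d/n},\qquad \tilde v=(m\omega)^{-1/2},\qquad h=\eta\omega,\qquad \Lambda=\sigma_0\sqrt d/\tilde v .$$
Here $\tilde v$ is the critical scale of Shang et al. (2024). The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(P,\pi,\alpha)$ and may change from line to line.

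## 3 Main Results

**Condition 3.1.** Let $K$ be a sufficiently large constant depending on $(P,\pi,\alpha)$. For some $\delta\in(0,1)$ and some $L\ge\max\{3,\log(mnd/(\kappa\delta))\}$, the following hold.

1. $n\ge L^K$, $d\ge L^{2K}n^2$, and at most $L^{-2K}n$ labels are flipped.
2. $L^K\epsilon\le s\le L^{-K}$.
3. $\kappa\le1$ and $L^K\Lambda\epsilon\le\min\{\kappa,s\}$.
4. $h\le L^{-K}$.
5. Only if $\alpha=0$: $m\ge L^K$, $\Lambda\ge L^K$ and $s\ge L^K\sqrt n\,\epsilon$.

One should think of $L$ as logarithmic. Up to powers of $L$, the requirements $d\gg n^2$ and $s\ll1$ are those of Shang et al. (2024). The lower bound in item 2 places us above the threshold for a fixed output layer. Item 3 selects the range of $v_0$ in which the output layer moves, and bounds $\sigma_0$ from above. Item 5 controls the ReLU activation pattern. For leaky ReLU, any width and arbitrarily small $\sigma_0$ are allowed.

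Define
$$\theta_p=\kappa^{b_p}+s,\qquad U_p=\min\{1,\theta_p/\theta_2\},\qquad Z_p=sU_p/\epsilon .$$
Let $\beta=1/2$ if $\alpha>0$, and $\beta=1/4$ if $\alpha=0$.

**Theorem 3.2 (Polynomial time).** *Under Condition 3.1 there is $T\le CL/h$ such that, with probability at least $1-\delta$, the following hold for all $T\le t\le T^*:=\lfloor e^L/h\rfloor$ and all $k,p$.*

- **Convergence:** $\max_i\ell(y_if(x_i))\le 2/(1+L^{-C}h(t-T))$.
- **Output weights:** $L^{-C}U_p\le v_{kp}/\tilde v\le L^CU_p$.
- **Test error:**
$$\beta-L^CZ_p\ \le\ \mathrm{Err}_p(t)\ \le\ 2\exp\Big(-\frac{Z_p^2}{L^C(1+\Lambda)^2}\Big).$$

Taking $L$ to be a large multiple of $\log(mnd/(\kappa\delta))$ covers any polynomial horizon. When $\Lambda$ is at most polylogarithmic, the two error bounds place the transition at $Z_p=1$ up to logarithmic factors. Ignoring these factors, there are two cases.

- If $\pi_2=\pi_P$, then $Z_p=s/\epsilon$ for every $p$, and the threshold does not depend on $v_0$. This covers uniform positions and every distribution on two patches.
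- If $\pi_p>\pi_2$, then overfitting is harmful at position $p$ exactly when
$$\kappa^{b_p-b_2}\lesssim\epsilon/s\qquad\text{and}\qquad\kappa^{b_2}\gtrsim s^2/\epsilon .$$
Such $\kappa$ exist if and only if $s^{2-b_2/b_p}\lesssim\epsilon$. If also $\pi_1<\pi_2$, they form a window with benign scales on both sides.

For the infinite-time limit, let $\nu>0$ be the unique number such that
$$\varphi_p:=\big(1-\sqrt{\pi_p}/\nu\big)_+\qquad\text{satisfies}\qquad\sum_p\varphi_p=1 .$$
Set $Z_p^\infty=s/\epsilon$ if $\sqrt{\pi_p}<\nu$, and $Z_p^\infty=s^2/\epsilon$ if $\sqrt{\pi_p}>\nu$.

**Theorem 3.3 (Infinite time).** *Let $\alpha>0$. Under Condition 3.1, with probability at least $1-\delta$, the following hold.*

- **Convergence:** *the training loss tends to $0$.*
- **Water-filling:** *for every $p$,*
$$\limsup_{t\to\infty}\Big|\frac{\sum_kv_{kp}^2}{\sum_{k,q}v_{kq}^2}-\varphi_p\Big|\le\frac1L .$$
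- **Test error:** *for every $p$ with $\sqrt{\pi_p}\ne\nu$,*
$$\tfrac12-CZ_p^\infty\le\liminf_{t\to\infty}\mathrm{Err}_p(t)\le\limsup_{t\to\infty}\mathrm{Err}_p(t)\le2\exp\big(-c\,(Z_p^\infty)^2\big).$$

These error bounds contain no logarithmic factors. Note that $\sqrt{\pi_P}<\nu$ is equivalent to $(P-1)\sqrt{\pi_P}<\sum_q\sqrt{\pi_q}$. For $P=3$ this is the triangle inequality for the numbers $\sqrt{\pi_p}$. For large $P$, a relative imbalance of order $1/P$ is enough to violate it.

**Example.** Take leaky ReLU, $\pi=(3,22,78)/103$, $d=n^3$, $s=\epsilon^{3/4}$ and $\kappa=\epsilon^x$, with $\sigma_0$ and $\eta$ small, and let $n\to\infty$. Then $b_2=1/10$ and $b_3=1/2$. At polynomial times the test error tends to $0$ for $0\le x<5/8$, to $39/103$ for $5/8<x<5$, and to $0$ again for $x>5$. After infinite training it tends to $39/103$ for every $x\ge0$.

**Comparison with prior works.** The table omits logarithmic factors.

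| Work | Output layer | Signal position | Benign when |
|---|---|---|---|
| Kou et al. (2023) | fixed | either of two | $s\gg\epsilon$ |
| Shang et al. (2024), as analyzed | trained | always the first of two | $s\kappa^2\gg\epsilon$ |
| Theorem 3.2 | trained | distributed as $\pi$ | $s\,\theta_P/\theta_2\gg\epsilon$ |
| Theorem 3.3 | trained forever | distributed as $\pi$ | $s\gg\epsilon$ if $\sqrt{\pi_P}<\nu$; $s^2\gg\epsilon$ if $\sqrt{\pi_P}>\nu$ |

The harmful-overfitting statement of Shang et al. for small $v_0$ is false if the signal position is uniformly random. Take ReLU, $\pi=(\frac12,\frac12)$, no flipped labels, and
$$\sigma_\xi=1,\quad d=n^5,\quad m=n^4,\quad\|\mu\|^2=n^3,\quad v_0=n^{-4},\quad\sigma_0=n^{-5},\quad\eta=n^{-3}.$$
For large $n$ these satisfy both their conditions and ours, with $\epsilon=n^{-2}$, $s=\kappa=h=n^{-1}$ and $\Lambda=\sqrt n$. Since $s\kappa^2/\epsilon=1/n$, their statement gives constant test error. Theorem 3.2 gives error at most $2\exp(-n/L^C)$. This does not contradict their analysis of a deterministic signal position.

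## 4 Overview of Proof Technique

**Main challenges.** The weights that determine the test error can be polynomially smaller than the others. We must find their exponential growth rates exactly, because a constant-factor error in a rate changes the exponent $b_p$. We must then show that they do not catch up while the loss is driven to zero.

### 4.1 Competition between positions

Since $s\ll1$, the training data are fitted through their noise patches. Position $p$ holds noise in a fraction $1-\pi_p$ of the samples, so its weights initially grow at a rate proportional to $\sqrt{1-\pi_p}$. The rarest position wins. When its weights reach order $\tilde v$, noise memorization has brought position $p$ to relative size $\kappa^{b_p}$. The shared filters have meanwhile learned some signal, which lifts every position to relative size at least $s$. This explains $\theta_p$.

Position 1 cannot memorize the samples whose signal is at position 1. These samples drive all other positions at a common rate until position 2 fits them, which explains the ratio $\theta_p/\theta_2$. For very small $\kappa$, all these positions start from the same floor $s$, and benign overfitting returns.

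Afterwards, we show that a fixed power of the geometric mean of the large weights is a supersolution of the recursion obeyed by every other weight. This limits further growth to logarithmic factors without comparing the loss derivatives of different samples.

### 4.2 Infinite training

If position $p$ receives a share $\varphi_p$ of the squared output norm, memorizing all samples requires a squared filter norm proportional to $\sum_p\pi_p/(1-\varphi_p)$. Water-filling minimizes this cost. A KKT point need not be a minimizer, since it could leave a useful position unused. We exclude this by proving that all output weights stay positive forever. The signal term then turns the stationarity equations into the missing optimality inequalities. It also keeps the abandoned positions at relative size $s$, which gives $Z_p^\infty=s^2/\epsilon$.

## 5 Conclusion

In a fully trainable CNN, benign overfitting depends jointly on the initialization, the training time and the distribution of the signal position. We have determined this dependence for $v_0\le\tilde v$ in the regime where noise memorization fits the data. Several cases are not covered: ReLU at infinite time or without item 5 of Condition 3.1, the boundary $\sqrt{\pi_p}=\nu$, a constant fraction of flipped labels, and output weights with random signs.

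## References

- N. Alabau-Bosque, J. Vila-Tomas, P. Dauden-Oliver, V. Laparra, J. Malo. Parameter-efficient architectural modifications for translation-invariant CNNs. arXiv:2604.27870, 2026.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*, 2023.
- O. Kayhan, J. van Gemert. On translation invariance in CNNs: convolutional layers can exploit absolute spatial location. *CVPR*, 2020.
- Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.
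- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- E. Moroshko, B. Woodworth, S. Gunasekar, J. Lee, N. Srebro, D. Soudry. Implicit bias in deep linear classification: initialization scale vs training accuracy. *NeurIPS*, 2020.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- S. Schechtman, N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.
- S. Shang, X. Meng, Y. Cao, D. Zou. Initialization matters: on the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139, 2024.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- W. Xiang, S. Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.

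---

## A The update formula

Throughout the appendix, $c$ and $C$ do not depend on $K$. Condition 3.1 gives $L\ge\log n\ge K$, so for large $K$ any factor $CL^C$ is absorbed by $L^{K/100}$. Put
$$M=L^{K/10},\qquad\iota=L^{-K/4},\qquad\zeta=L^{1-K}\min\{\kappa,s\}.$$
We write $\mathbb E=\frac1n\sum_i$, $\mathbb E^q=\frac1n\sum_{i:p_i=q}$ and $\Delta X(t)=X(t+1)-X(t)$. For an array indexed by $i$ or by $(p,i)$, $\|\cdot\|_n$ is its Euclidean norm divided by $\sqrt n$.

### A.1 Update formula of gradient descent

Divide all weights by $\tilde v$ and all patches by $\omega$. We keep the symbols $w_k,x,\mu$, and write $u_{kp}=v_{kp}/\tilde v$ and $|u_k|=\sum_p|u_{kp}|$. Now $\|\mu\|^2=s$, noise patches have covariance $\epsilon^2I$ on $\mu^\perp$, $u_{kp}(0)=\kappa$, and $w_k(0)\sim\mathcal N(0,\Lambda^2I/d)$. Define
$$f_i=y_if(x_i),\qquad a_i=\frac1{1+e^{f_i}},\qquad A=\max_ia_i,$$
$$z_{kpi}=j_ky_i\langle w_k,x_i^{(p)}\rangle,\qquad g_{kpi}=\sigma'(\langle w_k,x_i^{(p)}\rangle),\qquad\psi_{ki}(z)=j_ky_i\,\sigma(j_ky_iz).$$
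Let $\bar g_{ki}=1$ if $j_k=y_i$, and $\bar g_{ki}=\alpha$ otherwise. The function $\psi_{ki}$ has slopes in $[\alpha,1]$ and equals $\bar g_{ki}z$ for $z\ge0$. Also $g_{kpi}=\bar g_{ki}$ whenever $z_{kpi}>0$. The margins and updates are
$$\begin{gathered}f_i=\frac1m\sum_{k,p}u_{kp}\psi_{ki}(z_{kpi}),\qquad\Delta u_{kp}=h\,\mathbb E[a_i\psi_{ki}(z_{kpi})],\\ \Delta w_k=h\,\mathbb E\Big[a_ij_ky_i\sum_pg_{kpi}u_{kp}x_i^{(p)}\Big].\end{gathered}\tag{1}$$

### A.2 Signal-noise decomposition

Define the following sequences. All start at $0$, except that $\hat u_{kp}(0)=\kappa$.
$$\begin{aligned}\Delta\rho_{kpi}&=ha_ig_{kpi}u_{kp}\mathbf 1\{p\ne p_i\},&\Delta\gamma_k&=hs\,\mathbb E[a_ig_{kp_ii}u_{kp_i}],\\ \Delta\hat u_{kp}&=h\,\mathbb E[a_i\bar g_{ki}\rho_{kpi}]+h\gamma_k\,\mathbb E^p[a_i\bar g_{ki}],\qquad&\Delta I&=hA,\qquad\Delta\Pi_k=hA|u_k|.\end{aligned}\tag{2}$$
Define the remainder $e_{kpi}$ by
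$$z_{kpi}=z_{kpi}(0)+\rho_{kpi}+\gamma_k\mathbf 1\{p=p_i\}+e_{kpi},$$
and set
$$r_{kp}=\mathbb E[\bar g_{ki}\rho_{kpi}],\qquad\hat f_i=\frac1m\sum_{k,p}\hat u_{kp}\bar g_{ki}\rho_{kpi}.$$
As long as $u\ge0$, the sequences $\rho,\gamma,\hat u,r,\hat f$ are nonnegative and nondecreasing, with $\rho_{kpi}\le\Pi_k$ and $\gamma_k\le s\Pi_k$. We call $(p,i)$ a *noise patch* if $p\ne p_i$.

## B Preliminary Lemmas

### B.1 Concentration

Let $G$ be the Gram matrix of the vectors $y_ix_i^{(p)}/\sqrt n$ over all noise patches. For a noise patch $(p,i)$, let $S_{pi}$ be the set of all filters if $\alpha>0$. If $\alpha=0$, let $S_{pi}=\{k:j_k=y_i,\ z_{kpi}(0)>0\}$.

**Lemma B.1.** *With probability at least $1-\delta$, the following hold for all indices.*

1. *$\|G-I\|\le C\epsilon$, $|z_{kpi}(0)|\le\zeta$ and $\|w_k(0)\|\le2\Lambda$.*
2. *$\mathbb E^q[\mathbf 1\{y_i=j,\ i\text{ is not flipped}\}]=\pi_q/2+O(L^{-K/3})$ for $j=\pm1$.*
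3. *If $\alpha=0$, then $|S_{pi}|\ge m/3$, and for $q\ne p$,*
$$\mathbb E^q[\mathbf 1\{k\in S_{pi}\}]=\frac{\pi_q}4+O(L^{-K/3}),\qquad\mathbb E^q[\mathbf 1\{|z_{kpi}(0)|\le\sqrt\Lambda\,\epsilon\}]=O(L^{-K/3}).$$

*Proof.* The first bound is the standard singular value estimate for a Gaussian $(d-1)\times n(P-1)$ matrix, and it is unaffected by the signs $y_i$. Given the patches, $\langle w_k(0),x_i^{(p)}\rangle$ is Gaussian with standard deviation at most $C\Lambda\epsilon$. Hence all these inner products are at most $C\Lambda\epsilon\sqrt L\le\zeta$ in absolute value. The norms of $w_k(0)$ and of its projection on $\mu^\perp$ lie in $[\Lambda/2,2\Lambda]$.

The other claims follow from Hoeffding's inequality and a union bound. For $|S_{pi}|$, apply it to the filters of each sign, given the data. For the remaining claims, apply it to the samples before flipping, given the filters. The event $|z_{kpi}(0)|\le\sqrt\Lambda\epsilon$ then has probability $O(\Lambda^{-1/2})$. Flipping changes each fraction by at most $L^{-2K}$. ∎

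From now on we work on this event.

### B.2 Technical lemmas

**Lemma B.2 (Remainders).** *Suppose $u\ge0$ at the current step, and let $\varpi=h\|a\|_n|u_k|\le\Delta\Pi_k$. Then*
$$\|\Delta e_k\|_n+|j_k\langle\Delta w_k,\mu\rangle-\Delta\gamma_k|\le CL^{-K}s\varpi,\qquad\|\Delta e_k\|_\infty+\Delta\gamma_k\le CL^{-K}\varpi,\qquad\|\Delta w_k\|\le C\varpi .$$
*Restricted to noise patches, $\|\Delta e_k\|_n\le C\epsilon\varpi$ and $\|\Delta e_k\|_\infty\le C\sqrt n\,\epsilon\varpi$.*

*Proof.* On noise patches, $\Delta e_k=(G-I)\Delta\rho_k$ and $\|\Delta\rho_k\|_n\le\varpi$. This gives the last sentence, and bounds the noise component of $\Delta w_k$ by $C\varpi$.

Next, $\Delta\gamma_k\le s\varpi$. The quantity $j_k\langle\Delta w_k,\mu\rangle$ is the sum defining $\Delta\gamma_k$ with the flipped terms negated. By Cauchy–Schwarz the two differ by at most $2L^{-K}s\varpi$.

On a signal patch, $\Delta z_{kpi}=\pm j_k\langle\Delta w_k,\mu\rangle$, with a minus sign exactly for flipped samples. So $|\Delta e_{kpi}|$ is at most $2L^{-K}s\varpi$ for unflipped samples, and at most $2s\varpi$ for the remaining fraction, which is at most $L^{-2K}$. Finally, $\epsilon\le L^{-K}s$ and $\max\{s,\sqrt n\epsilon\}\le L^{-K}$. ∎

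Suppose $u\ge0$ at all earlier times. Summing the lemma over time and using that $\psi_{ki}$ is $1$-Lipschitz, we obtain
$$|\Delta u_{kp}-\Delta\hat u_{kp}|\le ChA(\zeta+L^{-K}s\Pi_k),\tag{3}$$
$$|\psi_{ki}(z_{kpi})-\bar g_{ki}\rho_{kpi}|\le\zeta+CL^{-K}\Pi_k .\tag{4}$$

**Lemma B.3 (Balance).** *If $0\le u_{kp}\le2\hat u_{kp}$ for all $k,p$ before time $t$, and $\sum_{t'<t}h^2A(t')^2\le1$, then $r_{kp}(t)\le3\hat u_{kp}(t)$.*

*Proof.* By (2),
$$\Delta\mathbb E[\bar g_{ki}\rho_{kpi}^2]\le2u_{kp}\Delta\hat u_{kp}+h^2A^2u_{kp}^2\le2\Delta(\hat u_{kp}^2)+4h^2A^2\hat u_{kp}^2 .$$
Summing and using that $\hat u$ is nondecreasing gives $r_{kp}^2\le\mathbb E[\bar g_{ki}\rho_{kpi}^2]\le6\hat u_{kp}^2$. ∎

Let $\vartheta=\mathbb E[y_i\sum_{p\ne p_i}x_i^{(p)}]$. Then $\vartheta\perp\mu$ and $\|\vartheta\|\asymp1$. Since $j_k\langle w_k,\vartheta\rangle=\mathbb E[\sum_{p\ne p_i}z_{kpi}]$, Lemma B.2 gives
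$$j_k\langle w_k,\vartheta\rangle\ge\sum_pr_{kp}-C(\zeta+\epsilon\Pi_k).\tag{5}$$

**Lemma B.4 (Test error).** *Consider any parameters with $u\ge0$ and $j_k\langle w_k,\vartheta\rangle\ge0$ for all $k$. For positions $p\ne p'$, let*
$$\Sigma_y=\frac1m\sum_ku_{kp}\,j_ky\,\sigma(\langle w_k,y\mu\rangle),\qquad\mathcal N=\frac1m\sum_k|u_k|\|w_k\|,\qquad\mathcal M=\frac1m\sum_ku_{kp'}j_k\langle w_k,\vartheta\rangle .$$
*If $\Sigma_{+1},\Sigma_{-1},\mathcal M>0$, then*
$$\beta-\frac{C\max_y\Sigma_y}{\epsilon\mathcal M}\le\mathrm{Err}_p\le2\exp\Big(-\frac{c\min_y\Sigma_y^2}{\epsilon^2\mathcal N^2}\Big).$$
*If moreover $\alpha>0$, then $\mathbb P(f(x)=0\mid p_*=p)=0$.*

*Proof.* Write $yf(x)=\Sigma_y+y\,\Xi(\xi)$, where $\xi$ collects the test noise patches and is independent of $y$. By the triangle inequality, $\Xi$ has sub-Gaussian norm at most $C\epsilon\mathcal N$. This gives the upper bound.

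With $\Sigma=\max_y\Sigma_y$, we have $\mathrm{Err}_p\ge\frac12\mathbb P(|\Xi|\ge\Sigma)$. Suppose first that $\alpha>0$. Moving patch $p'$ in the direction $\vartheta/\|\vartheta\|$ increases $\Xi$ at rate at least $c\mathcal M$. Conditioning on all other coordinates gives $\mathbb P(|\Xi|<\Sigma)\le C\Sigma/(\epsilon\mathcal M)$, and shows that $\Xi$ has no atoms.

If $\alpha=0$, then $\Xi(\xi)-\Xi(-\xi)$ is linear in $\xi$, with standard deviation at least $c\epsilon\mathcal M$. By symmetry of $\xi$,
$$2\,\mathbb P(|\Xi|\ge\Sigma)\ge\mathbb P(|\Xi(\xi)-\Xi(-\xi)|\ge2\Sigma)\ge1-\frac{C\Sigma}{\epsilon\mathcal M}.\qquad∎$$

## C Proof of Theorem 3.2

Let $J_{kpi}(t)=\sum_{t'<t}ha_i(t')u_{kp}(t')$. Let $\mathsf H(t^\dagger)$ be the statement that, for all $t\le t^\dagger$ and all $k,p,i$,
$$0<u_{kp}\le M,\qquad I\le M,\qquad s\Pi_k\le M\hat u_{kp},\qquad s\Pi_k+\kappa\min\{1,ht\}\le MJ_{kpi}.$$
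It holds for $t^\dagger=0$, and it implies $\Pi_k\le PM^2$. Put $c_\alpha=(1+\alpha^2)/2$ if $\alpha>0$, and $c_0=1/4$.

**Lemma C.1.** *Assume $\mathsf H(t^\dagger)$. Then (a) holds up to time $t^\dagger+1$, and (b)–(e) hold up to time $t^\dagger$.*

- (a) *$|u_{kp}-\hat u_{kp}|\le\iota\hat u_{kp}$ and $r_{kp}\le3\hat u_{kp}$.*
- (b) *$|f_i-\hat f_i|\le\iota$ and $\gamma_k\le\iota$. In particular $a_i\le\frac12+\iota$.*
- (c) *$\bar g_{ki}g_{kpi}\ge c$ for every noise patch $(p,i)$ and every $k\in S_{pi}$.*
- (d) *$|\mathbb E^q[\bar g_{ki}g_{kpi}]-c_\alpha\pi_q|\le\iota$ for $q\ne p$, provided $ht\ge1$.*
- (e) *If $\hat u_{kp}(t_0)\ge\upsilon$ for all $k$, then $e^{\hat f_i(t)}\ge1+c\upsilon^2h(t-t_0)$ for $t\ge t_0$ and all $i$ with $p_i\ne p$.*

*Proof.* (a) Sum (3), using $\hat u_{kp}\ge\kappa$ and $s\Pi_k\le M\hat u_{kp}$. This gives $|u_{kp}-\hat u_{kp}|\le CM^2L^{-K}\hat u_{kp}$. Lemma B.3 applies because $\sum h^2A^2\le h(M+1)\le1$.

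(b) The bound just obtained and (4) give $|f_i-\hat f_i|\le CM^5L^{-K}\le\iota$. Also $\gamma_k\le sPM^2\le\iota$.

(c) This is immediate for $\alpha>0$. For $\alpha=0$, suppose $g_{kpi}=1$ at all earlier times. Then
$$\rho_{kpi}=J_{kpi}\ge s\Pi_k/M\ge C\sqrt n\,\epsilon\,\Pi_k\ge|e_{kpi}|.$$
So $z_{kpi}\ge z_{kpi}(0)>0$, and the claim follows by induction.

(d) Let $\alpha>0$. On noise patches, $\rho_{kpi}\ge\alpha J_{kpi}\ge\zeta+\alpha s\Pi_k/M$. Hence $g_{kpi}\ne\bar g_{ki}$ forces $|e_{kpi}|\ge\alpha s\Pi_k/M$. By Lemma B.2 and Chebyshev's inequality, this occurs for a fraction at most $CM^2L^{-2K}$ of the samples. Now use Lemma B.1(2).

Let $\alpha=0$. By (c), we only need to count the samples with $j_k=y_i$ and $k\notin S_{pi}$ for which $g_{kpi}$ has ever been $1$. At the first such time $\rho_{kpi}=0$. Therefore $|z_{kpi}(0)|\le e^*_{kpi}:=\sum_{t'<t}|\Delta e_{kpi}(t')|$. On noise patches $\|e_k^*\|_n\le C\epsilon M^2$, so $e^*_{kpi}>\sqrt\Lambda\epsilon$ for a fraction at most $CM^4/\Lambda$. Now use Lemma B.1(3).

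(e) By (a)–(c), $\Delta\hat f_i\ge c\upsilon^2ha_i\ge c\upsilon^2he^{-\hat f_i}$. Thus $\Delta e^{\hat f_i}\ge c\upsilon^2h$. ∎

In Sections C.1–C.3 we assume $\mathsf H(t^\dagger)$ for some $t^\dagger<T^*$. Bounds on increments concern steps $t\le t^\dagger$, so the resulting bounds on the sequences hold up to time $t^\dagger+1$. Define
$$\lambda_p=\tfrac12\sqrt{c_\alpha(1-\pi_p)},\qquad\lambda_*=\tfrac12\sqrt{c_\alpha\pi_1},$$
$$T_1=\Big\lceil\frac{1+\lambda_1^{-1}\log(1/\kappa)}h\Big\rceil,\qquad T=T_1+\Big\lceil\frac{(\log(1/\theta_2))_+}{\lambda_*h}\Big\rceil .$$
Then $hT\le CL$ and $h^2T\le1$. Consequently, for $|x_t|\le C$, a product of at most $T$ factors $1+hx_t$ is within a constant factor of $\exp(\sum hx_t)$. We use this to solve the linear recursions below.

### C.1 First stage

**Lemma C.2.** *For $t\le T_1$ we have $a_i\ge c$ and*
$$\hat u_{kp}(t)\asymp\kappa\big(e^{\lambda_pht}+se^{\lambda_1ht}\big),\qquad\Pi_k(t)\le C\kappa e^{\lambda_1ht}.$$
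*At time $T_1$, $\hat u_{kp}\asymp\theta_p$, $\gamma_k\ge cs$ and $r_{k1}\ge c$.*

*Proof.* Fix $k$ and let $X_p=\hat u_{kp}+r_{kp}/(2\lambda_p)$. By Lemma C.1(a), $X_p\asymp\hat u_{kp}$. Note that
$$\Delta r_{kp}=hu_{kp}\sum_{q\ne p}\mathbb E^q[a_i\bar g_{ki}g_{kpi}],\qquad\sum_{q\ne p}c_\alpha\pi_q=4\lambda_p^2 .$$

*Upper bound.* By (2) and Lemma C.1,
$$\Delta X_p\le h(\lambda_p+\delta_t)X_p+hs\Pi_k,\qquad\delta_t=C\iota+C\mathbf 1\{ht<1\},\tag{6}$$
and $\sum_th\delta_t\le C$. Also $s\Pi_k\le CsL\sum_pX_p\le\iota\sum_pX_p$. Summing (6) over $p$ therefore gives $\sum_pX_p\le C\kappa e^{\lambda_1ht}$, and the bound on $\Pi_k$ follows. This proves the upper bound on $X_p$ when $\lambda_p=\lambda_1$. When $\lambda_p<\lambda_1$, solving (6) gives
$$X_p(t)\le C\kappa e^{\lambda_pht}+Cs\kappa\sum_{t'<t}he^{\lambda_ph(t-t')}e^{\lambda_1ht'}\le C\kappa\big(e^{\lambda_pht}+se^{\lambda_1ht}\big).$$

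*Lower bound.* The upper bounds, applied to all $k$, give $\hat f_i\le C\kappa^2e^{2\lambda_1ht}\le C$. Hence $a_i\ge c$ and $a_i\ge\frac12-\iota-C\kappa^2e^{2\lambda_1ht}$. It follows that
$$\Delta X_p\ge h\big(\lambda_p-\delta_t-C\kappa^2e^{2\lambda_1ht}\big)X_p .$$
Since $\sum_{t<T_1}h\kappa^2e^{2\lambda_1ht}\le C$, we obtain $X_p\ge c\kappa e^{\lambda_pht}$.

At every step, one label $y$ satisfies $\langle w_k,y\mu\rangle\ge0$. The unflipped samples with this label and $p_i=1$ give $\Delta\gamma_k\ge chsu_{k1}$. So $\gamma_k\ge cs\kappa(e^{\lambda_1ht}-1)$. Since $\Delta\hat u_{kp}\ge ch\gamma_k$ and $\hat u_{kp}\ge\kappa$, we get $\hat u_{kp}\ge cs\kappa e^{\lambda_1ht}$.

Finally, $\kappa e^{\lambda_phT_1}\asymp\kappa^{b_p}$ and $hT_1\ge1$. Lemmas B.1 and C.1(c) give $\Delta r_{k1}\ge chu_{k1}$. The claims at time $T_1$ follow. ∎

### C.2 Second stage

**Lemma C.3.** *For $T_1\le t\le T$, both $|\hat u_k|$ and $\Pi_k$ are at most $L^C$. At time $T$, $L^{-C}U_p\le\hat u_{kp}\le L^CU_p$.*

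*Proof.* Since $\hat u_{k1}(T_1)\ge c$, Lemma C.1(e) gives
$$a_i\le B(t):=\frac C{1+h(t-T_1)}\quad\text{whenever }p_i\ne1,\qquad\sum_{T_1\le t<T}hB(t)\le C\log L .$$
Only these samples have $\rho_{k1i}\ne0$. Thus $\Delta\hat u_{k1}\le3hB\hat u_{k1}+h\iota$, and $c\le\hat u_{k1}\le L^C$. As $U_1=1$, this settles position 1.

For $p\ge2$ let
$$Y_p=\hat u_{kp}+\frac{\mathbb E^1[\bar g_{ki}\rho_{kpi}]}{2\lambda_*}\asymp\hat u_{kp}.$$
Separating the samples with $p_i=1$ from the others, and using $c_\alpha\pi_1=4\lambda_*^2$, gives
$$\Delta Y_p\le h(\lambda_*+C\iota+CB)Y_p+hs\Pi_k .\tag{7}$$
Here $s\Pi_k\le CsL|\hat u_k|\le sL^C+\iota\sum_{p\ge2}Y_p$. Also $Y_p(T_1)\asymp\theta_p$ and $s\le\theta_p\le\theta_2$. Summing (7) over $p\ge2$ yields
$$\sum_{p\ge2}Y_p\le L^C\theta_2e^{\lambda_*h(t-T_1)}\le L^Ce^{-\lambda_*h(T-t)} .$$
Hence $|\hat u_k|,\Pi_k\le L^C$. Returning to (7), we get $Y_p\le L^C\theta_pe^{\lambda_*h(t-T_1)}$.

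For the lower bound, use $\rho_{kpi}\le CL\hat u_{kp}$. For $p_i=1$ this gives $\hat f_i\le L^Ce^{-2\lambda_*h(T-t)}$. Therefore
$$\Delta Y_p\ge h\big(\lambda_*-C\iota-C\min\{1,L^Ce^{-2\lambda_*h(T-t)}\}\big)Y_p .$$
The corrections to $h\lambda_*$ sum to at most $C\log L$, so $Y_p(T)\ge L^{-C}\theta_pe^{\lambda_*h(T-T_1)}$. It remains to note that $e^{\lambda_*h(T-T_1)}\asymp1/\theta_2$. ∎

### C.3 Third stage

**Lemma C.4.** *For $T\le t\le T^*$, we have $I,\Pi_k\le L^C$ and $L^{-C}U_p\le\hat u_{kp}\le L^CU_p$.*

*Proof.* The lower bound follows from monotonicity. Every sample $i$ has a noise patch at some position $p(i)\in\{1,2\}$, and $U_1=U_2=1$. So Lemma C.1(e) gives
$$e^{-\hat f_i(t)}\le B'(t):=\frac1{1+L^{-C}h(t-T)}\qquad\text{for all }i.\tag{8}$$
Because $ht\le e^L$, we have $\sum_thB'\le L^C$, $a_i\le2B'$ and $a_i\hat f_i\le CLB'$. In particular $I\le L^C$.

For $p\in\{1,2\}$, the bound $\hat u_{kp}\ge L^{-C}$ and (2) give
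$$\frac1m\sum_k\Delta\hat u_{kp}\le L^Ch\,\mathbb E[a_i\hat f_i]+2hA\iota .$$
Hence $\frac1m\sum_k\hat u_{kp}\le L^C$. By Jensen's inequality,
$$F(t):=\frac1m\sum_k\sum_{p=1}^2\log\frac{\hat u_{kp}(t)}{\hat u_{kp}(T)}\le C\log L .$$

*A supersolution.* Let $\mathcal K(t,t')=h^2\,\mathbb E[a_i(t)a_i(t')]$. We have $\Delta\hat u_{kp}\le h(3+M)\hat u_{kp}\le\hat u_{kp}$, so $\Delta\log\hat u_{kp}\ge\Delta\hat u_{kp}/(2\hat u_{kp})$. Expanding $\rho$ as a sum over time and using Lemma C.1(c),
$$\Delta F(t)\ge ch^2\sum_{T\le t'<t}\mathbb E\Big[a_i(t)a_i(t')\,\frac1m\sum_{k\in S_{p(i)i}}\frac{\hat u_{kp(i)}(t')}{\hat u_{kp(i)}(t)}\Big].$$
The set $S_{p(i)i}$ has at least $m/3$ elements, and every term of $F$ is nondecreasing in time. By the AM–GM inequality, the normalized sum over $k$ is at least $\frac13e^{-3(F(t)-F(t'))}$. Thus
$$\Delta F(t)\ge c_1\sum_{T\le t'<t}\mathcal K(t,t')\,e^{-3(F(t)-F(t'))}$$
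for a constant $c_1>0$. Put $N=\max\{3,2/c_1\}$ and $W=e^{NF}$. Then $W(T)=1$, $W\le L^C$, and
$$\Delta W(t)\ge NW(t)\Delta F(t)\ge2\sum_{T\le t'<t}\mathcal K(t,t')W(t').\tag{9}$$

*Comparison.* For every $k$ and $p$, (2) gives
$$\Delta\hat u_{kp}(t)\le hA(t)\Big(\max_i\rho_{kpi}(T)+\gamma_k(t)\Big)+2\sum_{T\le t'<t}\mathcal K(t,t')\hat u_{kp}(t').\tag{10}$$
Fix an end time $\bar t$ and let
$$\Omega=\hat u_{kp}(T)+I(\bar t)\Big(\max_i\rho_{kpi}(T)+\gamma_k(\bar t)\Big).$$
Sum (9) and (10) over time. Since $\mathcal K\ge0$, induction on $t$ gives $\hat u_{kp}(t)\le\Omega W(t)$ for $T\le t\le\bar t$. Now $\rho_{kpi}(T)\le CL\hat u_{kp}(T)$ and $\gamma_k\le s\Pi_k\le2sI|\hat u_k|$. Therefore
$$\hat u_{kp}(\bar t)\le L^C\big(U_p+s|\hat u_k(\bar t)|\big).$$
Summing over $p$ and using $s\le L^{-K}$ gives $|\hat u_k|\le L^C$, and hence $\Pi_k\le L^C$. Since $U_p\ge s/2$, the lemma follows. ∎

**Closing the induction.** Positivity of $u$ at time $t^\dagger+1$ follows from Lemma C.1(a). The three stages give $u_{kp},I,\Pi_k\le L^C\le M$.

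For $t\le T_1$, Lemma C.2 gives $s\Pi_k\le C\hat u_{kp}$, $a_i\ge c$ and $u_{kp}\ge c(\kappa+s|u_k|)$. Hence $J_{kpi}\ge c(\kappa ht+s\Pi_k)$.

For $t>T_1$, monotonicity gives $\hat u_{kp}\ge cs$ and $J_{kpi}\ge c(\kappa+s)$, while $\Pi_k\le L^C$. So $\mathsf H(t^\dagger+1)$ holds in both cases, and $\mathsf H(T^*)$ follows.

### C.4 Test error analysis

The convergence claim follows from (8), Lemma C.1(b) and $\ell(z)\le e^{-z}$. The claim on the output weights follows from Lemmas C.4 and C.1(a).

For $T\le t\le T^*$, Lemmas B.2, C.2 and C.4, together with (5), give
$$cs\le j_k\langle w_k,\mu\rangle\le L^Cs,\qquad j_k\langle w_k,\vartheta\rangle\ge c,\qquad\|w_k\|\le2\Lambda+L^C .$$
Apply Lemma B.4 with $p'\in\{1,2\}\setminus\{p\}$. We have
$$L^{-C}sU_p\le\Sigma_y\le L^CsU_p,\qquad\mathcal M\ge L^{-C},\qquad\mathcal N\le L^C(1+\Lambda).$$
This proves Theorem 3.2. ∎

## D Proof of Theorem 3.3

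In this section $\alpha>0$. Let
$$Q=\min_if_i,\qquad R^2=\frac1m\sum_{k,p}\hat u_{kp}^2,\qquad D_q=\frac1m\sum_k\sum_{p\ne q}\hat u_{kp}^2 .$$

### D.1 The output weights stay positive

**Lemma D.1.** *For all $t\ge T^*$,*
$$|u_{kp}-\hat u_{kp}|\le\frac{\hat u_{kp}}2,\qquad\Pi_k\le M|\hat u_k|,\qquad R^2\le MQ,\qquad Q\ge2,\qquad\sum_{t'\le t}h^2A(t')^2\le1 .\tag{11}$$
*Moreover $Q\to\infty$, and $cQ\le D_q\le R^2\le CQ$ for all $q$ and all large $t$.*

*Proof.* By Appendix C, (11) holds at $T^*$, where also $c\le|\hat u_k|\le L^C$ and $\hat u_{kp}\ge cs$. Assume (11) up to time $t^\dagger$. Lemma B.3 then applies and gives
$$0\le\Delta\hat u_{kp}\le hA(r_{kp}+\gamma_k)\le ChA|\hat u_k| .\tag{12}$$

*Step 1: margins.* By (4),
$$\Big|f_i-\frac1m\sum_{k,p}u_{kp}\bar g_{ki}\rho_{kpi}\Big|\le CML^{-K}R^2\le Q/2,$$
so $f_i\asymp\hat f_i$. Averaging over the samples with $p_i=q$ and using Lemma B.3,
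$$Q\le C\,\mathbb E^q[\hat f_i]\le CD_q .\tag{13}$$

*Step 2: the minimum margin grows.* Write
$$\Delta f_i=\frac1m\sum_{k,p}\Big(u_{kp}\,\Delta[\psi_{ki}(z_{kpi})]+\Delta u_{kp}\;\psi_{ki}(z_{kpi}(t+1))\Big).$$
In the first term, $\Delta[\psi_{ki}(z_{kpi})]\ge\alpha\Delta\rho_{kpi}-|\Delta e_{kpi}|$. For the second term, (3), (4) and (12) give two estimates:

- $\Delta u_{kp}$ is within $CML^{-K}hA|\hat u_k|$ of a number in $[0,ChA|\hat u_k|]$;
- $\psi_{ki}(z_{kpi}(t+1))$ is within $CML^{-K}|\hat u_k|$ of a number in $[0,CM|\hat u_k|]$.

Together with Lemma B.2 and (13), these yield
$$\Delta f_i\ge cha_iD_{p_i}-CM^2L^{-K}hAR^2\ge h(ca_i-\iota A)Q .$$
If $f_i\le Q+1$, then $a_i\ge A/e$, so $\Delta f_i\ge chAQ$. Every other margin decreases by at most $h$, because $AQ\le1$. Hence
$$\Delta Q\ge chAQ .\tag{14}$$
In particular $\Delta\log Q\ge c\,\Delta I$ and $\Delta e^Q\ge ch$. Thus $A(t)\le1/(1+ch(t-T^*))$, which proves the last two inequalities of (11) at $t^\dagger+1$.

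*Step 3: the norm grows no faster.* The function $x/(1+e^x)$ decreases on $[2,\infty)$, so $a_i\hat f_i\le CAQ$. By (2) and (12),
$$\Delta(R^2)\le2h\,\mathbb E[a_i\hat f_i]+ChA(sM+h)R^2\le ChAQ\le C\Delta Q .$$
Therefore
$$R^2\le R^2(T^*)+CQ\le L^CQ,\tag{15}$$
which proves the third inequality of (11) at $t^\dagger+1$.

*Step 4: every position keeps receiving signal.* Let $t_0$ be the first time $t\ge T^*$ at which $Q\ge R^2(T^*)$. From then on $R^2\le CQ$. Let $t_{l+1}$ be the first later time at which $Q\ge C_1Q(t_l)$, where $C_1$ is a large constant. We call $[t_l,t_{l+1})$ an epoch.

For an epoch completed by time $t^\dagger$, put $I_q=\sum_{t_l\le t<t_{l+1}}h\,\mathbb E^q[a_i]$. By (2) and Lemma B.3,
$$\mathbb E^q[\bar g_{ki}\rho_{kpi}(t_{l+1})]\le3\hat u_{kp}(t_l)+2\hat u_{kp}(t_{l+1})I_q .$$
Insert this in the first inequality of (13) and apply Cauchy–Schwarz:
$$Q(t_{l+1})\le CR(t_l)R(t_{l+1})+CR(t_{l+1})^2I_q\le CQ(t_{l+1})\big(C_1^{-1/2}+I_q\big).$$
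Here $C$ does not depend on $C_1$. Fixing $C_1$ large, we conclude that $I_q\ge c$ for every $q$. Since all $g_{kpi}$ and $\bar g_{ki}$ are at least $\alpha$, over each completed epoch
$$\begin{aligned}r_{kp}&\text{ increases by at least }c\,\hat u_{kp}(t_l),\\ \gamma_k&\text{ increases by at least }cs|\hat u_k(t_l)|,\\ \hat u_{kp}&\text{ increases by at least }c\,\gamma_k(t_l).\end{aligned}\tag{16}$$

*Step 5: closing the induction.* By (14), $I$ increases by at most $C\log L$ between $T^*$ and $t_0$, and by at most $C$ within each epoch, completed or not. By (12), $|\hat u_k|$ grows over these periods by factors of at most $L^C$ and $C$, respectively. The first line of (16) and Lemma B.3 then give, at time $t^\dagger+1$,
$$\Pi_k\le L^C+C\sum_{l:\,t_l\le t^\dagger}|\hat u_k(t_l)|\le L^C+C|\hat u_k|\le L^C|\hat u_k| .$$
This proves the second inequality of (11).

Once two epochs are complete, the last two lines of (16) give $\hat u_{kp}\ge cs|\hat u_k|$. Before that, $\hat u_{kp}\ge cs\ge L^{-C}s|\hat u_k|$. In both cases $s\Pi_k\le L^C\hat u_{kp}$.

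After time $T^*$, the right side of (3) is at most $CML^{-K}s\,\Delta\Pi_k$. So at time $t^\dagger+1$,
$$|u_{kp}-\hat u_{kp}|\le\iota\,\hat u_{kp}(T^*)+CML^{-K}s\Pi_k\le2\iota\,\hat u_{kp}.$$
Thus (11) holds for all $t\ge T^*$. The remaining claims follow from (13)–(15). ∎

Since $Q\to\infty$, the training loss tends to zero.

### D.2 Limit points

We use the main theorem of Schechtman and Schreuder (2025) in the following form.

> Run gradient descent with a constant step size on the logistic loss of a bias-free leaky ReLU network. Suppose that the minimum margin of the normalized parameter vector has a positive lower limit. Then every limit point of the normalized parameter vector is parallel to a convex combination of chain-rule gradients of the smallest margins at that point. In these gradients, each occurrence of $\sigma'(0)$ may take any value in $[\alpha,1]$.

The hypothesis holds by Lemma D.1 and the bound $\|w_k\|\le2\Lambda+CM|\hat u_k|$. By Euler's identity for homogeneous functions, the constant of proportionality is positive.

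Fix a limit point and rescale it so that $\min_if_i=1$. We reuse the notation of Appendix A for this point, except that $a_i$ now denotes a multiplier. There are $a_i\ge0$ with $a_i(f_i-1)=0$, and admissible derivatives $g_{kpi}\in[\alpha,1]$, such that
$$w_k=\mathbb E\Big[a_ij_ky_i\sum_pg_{kpi}u_{kp}x_i^{(p)}\Big],\qquad u_{kp}=\mathbb E[a_i\psi_{ki}(z_{kpi})].\tag{17}$$
Define
$$V_{jp}=\frac1m\sum_{k:j_k=j}u_{kp}^2,\qquad N_{yq}(V)=\sum_{p\ne q}\big(V_{yp}+\alpha^2V_{-y,p}\big).$$
By Lemma D.1, $u\ge0$, $\sum_{j,p}V_{jp}\le C$, and $N_{yq}(V)\asymp1$ for all $y,q$.

The first equation in (17) is one filter update from (1), with $h=1$ and starting from $w_k=0$. The proof of Lemma B.2 uses only $a_i\ge0$, $u\ge0$ and $g_{kpi}\in[0,1]$. It therefore applies here, with
$$z_{kpi}(0)=0,\qquad\rho_{kpi}=a_ig_{kpi}u_{kp}\mathbf 1\{p\ne p_i\},\qquad\gamma_k=s\,\mathbb E[a_ig_{kp_ii}u_{kp_i}].$$

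**Lemma D.2.** *We have $a_i=1/N_{y_ip_i}(V)+O(L^{-K})$. Moreover, for all $k,p$,*
$$u_{kp}\,(1-\chi_{j_kp})\asymp s|u_k|,\qquad\text{where }\ \chi_{j_kp}=\sum_{q\ne p}\mathbb E^q[a_i^2\bar g_{ki}^2].\tag{18}$$

*Proof.* Pairing the two equations in (17) with $w_k$ and with $u_k$ gives $\|w_k\|^2=\sum_pu_{kp}^2$. By Lemma B.1, $\|w_k\|^2\ge\frac12\|\rho_k\|_n^2$. Summing over $k$ and using $N_{yq}\ge c$ gives $\|a\|_n\le C$. Hence
$$\|e_k\|_n\le CL^{-K}s|u_k|,\qquad\|e_k\|_\infty+\gamma_k\le CL^{-K}|u_k| .$$

If $g_{kpi}\ne\bar g_{ki}$ on a noise patch, then $z_{kpi}\le0$, so $\alpha a_iu_{kp}\le\rho_{kpi}\le|e_{kpi}|$. It follows that on every noise patch
$$\psi_{ki}(z_{kpi})=a_i\bar g_{ki}^2u_{kp}+O(|e_{kpi}|).$$
On signal patches, $\psi_{ki}(z_{kpi})=\bar g_{ki}\gamma_k+O(|e_{kpi}|)$. Therefore $f_i=a_iN_{y_ip_i}(V)+O(L^{-K})$. Since $f_i\ge1$, we have $a_i>0$, and hence $f_i=1$. This proves the first claim.

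In particular $a_i\asymp1$ and $\gamma_k\asymp s|u_k|$. The second equation in (17) now reads
$$u_{kp}=\chi_{j_kp}u_{kp}+\gamma_k\,\mathbb E^p[a_i\bar g_{ki}]+O(L^{-K}s|u_k|),$$
which gives (18). ∎

### D.3 Water-filling

Let $\mathcal J$ be the nonempty set of signs $j$ for which some $V_{jp}$ is nonzero. On arrays supported on $\mathcal J\times[P]$, define
$$\Phi(V)=\sum_{j\in\mathcal J}\sum_pV_{jp}+\sum_{y,q}\frac{\pi_q}{2N_{yq}(V)} .$$
The linear map $V\mapsto N(V)$ is injective, because $\alpha<1$ and $P\ge2$. So $\Phi$ is $c$-strongly convex on the convex set where $c\le N_{yq}\le C$ for all $y,q$.

By Lemmas B.1 and D.2, $\partial_{jp}\Phi(V)=1-\chi_{jp}+O(L^{-K/3})$. For $j\in\mathcal J$, (18) gives $1-\chi_{jp}>0$ at every position $p$. Multiplying (18) by $u_{kp}$ and summing over the filters of sign $j$ gives $V_{jp}(1-\chi_{jp})\le Cs$. Thus
$$\partial_{jp}\Phi(V)\ge-CL^{-K/3},\qquad\langle\nabla\Phi(V),V\rangle\le CL^{-K/3}.\tag{19}$$

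Now let $V^*_{jp}=\varsigma\varphi_p$ for $j\in\mathcal J$, with $\varsigma>0$ to be chosen. Then $N_{yq}(V^*)$ equals $\varsigma(1-\varphi_q)$ times a factor depending only on $y$ and $\mathcal J$. Also $\pi_q/(1-\varphi_q)^2=\max\{\pi_q,\nu^2\}$. Hence
$$\partial_{jp}\Phi(V^*)=1-\frac{c_{\mathcal J}}{\varsigma^2}\sum_{q\ne p}\max\{\pi_q,\nu^2\},$$
where $c_{\mathcal J}=1/(2+2\alpha^2)$ if $|\mathcal J|=2$, and $c_{\mathcal J}=(1+\alpha^{-2})/2$ if $|\mathcal J|=1$.

The sum has a common value for all $p$ with $\pi_p\le\nu^2$, and a strictly smaller value for every other $p$. Choose $\varsigma$ so that the derivative vanishes in the first case. It is then at least $c$ in the second. In particular $\nabla\Phi(V^*)\ge0$ and $\langle\nabla\Phi(V^*),V^*\rangle=0$. Strong convexity and (19) give
$$c\|V-V^*\|^2\le\langle\nabla\Phi(V)-\nabla\Phi(V^*),V-V^*\rangle\le CL^{-K/3}.\tag{20}$$
This holds at every limit point, which proves the water-filling claim.

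### D.4 Test error analysis

At the limit point, Lemmas B.2 and D.2, and (5) without the term $\zeta$, give
$$j_k\langle w_k,\mu\rangle\asymp s|u_k|,\qquad j_k\langle w_k,\vartheta\rangle\ge c|u_k|,\qquad\|w_k\|\le|u_k| .$$
Since $N_{yp}(V)\ge c$, some $p'\ne p$ has $\sum_jV_{jp'}\ge c$. In Lemma B.4 we therefore have
$$\mathcal N\le C,\qquad\mathcal M\ge c,\qquad\Sigma_y\asymp\frac sm\sum_ku_{kp}|u_k| .$$

- If $\sqrt{\pi_p}<\nu$, then $\varphi_p>0$, and (20) gives $\sum_jV_{jp}\ge c$. Hence $\Sigma_y\asymp s$.
- If $\sqrt{\pi_p}>\nu$, then (20) gives $1-\chi_{jp}\asymp1$ for $j\in\mathcal J$. By (18), $u_{kp}\asymp s|u_k|$ for every $k$. Hence $\Sigma_y\asymp s^2$.

In both cases $\Sigma_y\asymp\epsilon Z_p^\infty$, so Lemma B.4 gives the stated bounds at every limit point.

The test error is invariant under positive rescaling of the parameters. It is also continuous at each limit point, because there $f(x)\ne0$ almost surely. The bounds therefore hold for the lower and upper limits of $\mathrm{Err}_p(t)$. This proves Theorem 3.3. ∎
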